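\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\weight}{weight}
\DeclareMathOperator{\opt}{opt}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}

\newcommand{\problem}[1]{\textnormal{\textsc{#1}}}
\newcommand{\CEPVS}{\problem{Cluster Editing with Permissive Vertex Splitting}}
\newcommand{\CCVS}{\problem{Correlation Clustering with Permissive Vertex Splitting}}

\title{Short Proofs for Clustering with\\ Permissive Vertex Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Bentert, Crane, Drange, Reidl, and Sullivan proved that \CEPVS{} has a
polynomial-time $7$-approximation and a kernel with $O(k^3)$ vertices. We derive
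both results from one short greedy lemma. The proof is elementary and
self-contained, and it gives ratio~$6$ and $O(k^2)$ vertices. Two further
arguments, not needed for that proof, give a $3$-approximation and a kernel with
$O(k)$ vertices. This answers two questions of the same authors.
\end{abstract}

\section{Introduction}

In correlation clustering, pairs of objects are marked as similar (\emph{blue})
or dissimilar (\emph{red}), and one looks for a grouping that agrees with these
marks~\cite{bansal}. When an object may belong to several groups, a partition is
the wrong kind of answer. Abu-Khzam et al.~\cite{abukhzam} therefore allowed a
vertex to be split into copies, and their problem has a kernel with $6k$
vertices. Firbas et al.~\cite{firbas} related splitting without edge edits to
covering by cliques.

Bentert et al.~\cite{bentert} introduced \emph{permissive} splitting, in which
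each edge, blue or red, has to survive at only one of the two copies. They showed
that the resulting problem is intractable if some pairs are unmarked. Their main
algorithmic results concern complete information: \CEPVS{} has a kernel with
$O(k^3)$ vertices and a polynomial-time $7$-approximation (Theorems~4 and~5 of
the arXiv version). We are not aware of another proof of either result.

Their approximation proof passes to a restricted class of solutions, normalizes
an optimal member of that class by successive exchange arguments, guesses a
distinguished clique, and computes bipartite vertex covers by K\H{o}nig's
theorem. Their kernel uses a lemma on large cliques and a separate bound on the
number of cliques. Both rest on a lower bound from disjoint \emph{bad stars},
which is itself proved by repairing and rearranging set families.

We show that the lower bound is a direct count, and that two greedily chosen
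families of bad stars already pay for a whole solution
(Lemma~\ref{lem:greedy}). This gives a $6$-approximation with no exchange
argument, guessing, or matching theory. The same lemma gives a kernel with
$O(k^2)$ vertices. The complete proof consists of Sections~\ref{sec:prelims}
and~\ref{sec:complete} and uses no outside result. The other sections are
by-products. Section~\ref{sec:incomplete} recovers the hardness for incomplete
information without passing through \problem{Multicut}.
Section~\ref{sec:sharper} gives a linear kernel and ratio~$3$; a linear kernel
and a ratio of at most~$4$ were both asked for in~\cite{bentert}.

Several ideas are taken from~\cite{bentert}: the translation of splits into
overlapping clusters, the bad-star bound, a common cluster for the exceptional
vertices, and the marking of $k+1$ neighbors per color. Stars with leaves in
distinct cliques also occur there, in the count of cliques, where each clique
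supplies one leaf in total. The new step is to let a clique supply a leaf to many
stars and to move each leaf into the common cluster once it is used. We describe
overlapping clusters by label sets, as do Bonchi et al.~\cite{bonchi}.

\section{Preliminaries}\label{sec:prelims}

An \emph{incomplete correlation graph} $G$ is a simple graph on a set $V$ of $n$
vertices, with each edge colored blue or red. It is a \emph{correlation graph} if
every pair is an edge. The words \emph{neighbor}, \emph{clique}, and
\emph{component} always refer to the blue edges, and $N(C)$ is the set of
vertices outside $C$ that have a neighbor in~$C$.

A \emph{permissive split} replaces a vertex $v$ by $v_1$ and $v_2$ so that, for
every edge $uv$, at least one of $uv_1$ and $uv_2$ is an edge of the same color.
The other pairs at $v_1$ and $v_2$ are unrestricted. A sequence of splits
\emph{clusters} $G$ if the result has no cycle with exactly one red edge, that
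is, if every red edge joins two different components. Let $\opt(G)$ be the least
length of such a sequence.

\begin{center}
\fbox{\parbox{0.92\linewidth}{\CCVS\\[3pt]
\textbf{Input:} An incomplete correlation graph $G$ and an integer $k\ge 0$.\\
\textbf{Problem:} Is $\opt(G)\le k$?}}
\end{center}

\noindent
When $G$ is required to be complete, the problem is called \CEPVS.

\begin{definition}
A \emph{labeling} $L$ of $G$ gives each vertex a finite nonempty set of labels so
that every edge $uv$ is \emph{satisfied}, meaning that
\[
  L(u)\cap L(v)\neq\emptyset \ \text{ if $uv$ is blue},
  \qquad
  |L(u)\cup L(v)|\ge 2 \ \text{ if $uv$ is red}.
\]
A vertex $v$ \emph{costs} $|L(v)|-1$ and is \emph{plain} if it costs~$0$. The
total cost is $\cost(L)$.
\end{definition}

A labeling restricts to a labeling of any induced subgraph, and a satisfied edge
stays satisfied when labels are added.

\begin{lemma}\label{lem:labels}
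The minimum cost of a labeling of $G$ is $\opt(G)$. A labeling $L$ can be turned
in polynomial time into $\cost(L)$ splits that cluster~$G$.
\end{lemma}

\begin{proof}
Suppose that $t$ splits cluster $G$. Let $L(v)$ be the set of components of the
final graph that contain a copy of~$v$. Each edge $uv$ survives, with its color,
between a copy of $u$ and a copy of $v$, so $L$ is a labeling. There are $n+t$
copies, so $\cost(L)\le t$.

Conversely, let $L$ be a labeling. If all vertices are plain, then blue edges
join equal labels and red edges join distinct ones, so no split is needed.
Otherwise split a non-plain vertex $v$, and partition $L(v)$ into nonempty sets
$L(v_1)$ and $L(v_2)$. Make $v_1v_2$ red. For each edge $uv$, give $uv_i$ the
color of $uv$ if that satisfies it, and the other color otherwise; any two
nonempty sets satisfy at least one color. This split is permissive. Indeed, if
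$uv$ is blue, then $L(u)$ meets one of the two parts, and if $uv$ is red, it is
enough that $L(u)$ differs from one of them. The cost has dropped by one, and we
repeat.
\end{proof}

\section{Incomplete Information}\label{sec:incomplete}

The reduction below is that of~\cite{bentert}, verified directly with labels.

\begin{proposition}
\CCVS{} is \textnormal{\textsf{NP}}-hard for $k=2$, and
\textnormal{\textsf{NP}}-hard to approximate within $n^{1-\varepsilon}$ for every
$\varepsilon>0$.
\end{proposition}

\begin{proof}
Given a nonempty graph $H$, form $G$ by coloring the edges of $H$ red and adding
a vertex $s$ with blue edges to all others. A proper coloring of $H$ becomes a
labeling when $s$ receives all its colors. Conversely, given a labeling $L$,
color each plain vertex of $H$ by its label, which lies in $L(s)$, and give every
other vertex of $H$ a color of its own. This coloring is proper and has at most
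$\cost(L)+1$ colors. Hence $\opt(G)=\chi(H)-1$, and a $\rho$-approximation for
$\opt(G)$ gives one for $\chi(H)$. Finally, $3$-colorability is \textsf{NP}-hard,
and so is approximating $\chi(H)$ within $|V(H)|^{1-\delta}$ for every
$\delta>0$~\cite{zuckerman}. Take $\delta=\varepsilon/2$.
\end{proof}

\section{Complete Information}\label{sec:complete}

From now on $G$ is a correlation graph. Both results come from the two lemmas
below.

\begin{definition}
A \emph{bad star} consists of a center and $d\ge2$ of its neighbors, the leaves,
such that all edges between leaves are red. Its \emph{weight} is $d-1$. For $d=2$
it is a \emph{bad triangle}.
\end{definition}

\begin{lemma}\label{lem:stars}
In every labeling, the vertices of a bad star together cost at least its weight.
Hence vertex-disjoint bad stars have total weight at most $\opt(G)$.
\end{lemma}

\begin{proof}
Suppose that $p$ of the $d$ leaves are plain. Their labels are distinct and all
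belong to the center, which therefore costs at least $p-1$. The other leaves cost
at least $d-p$.
\end{proof}

\begin{definition}
A \emph{core} is a set $U\subseteq V$ that contains no bad triangle. The
components of $G[U]$ are then cliques, called the \emph{cliques of~$U$}. For
$v\notin U$, let $d_U(v)$ be the number of these cliques that contain a neighbor
of~$v$, and put
\[
  f(U)=\sum_{v\notin U}\max\{1,d_U(v)\}.
\]
\end{definition}

\begin{lemma}\label{lem:greedy}
A core $U$ with $f(U)\le 6\opt(G)$ can be found in polynomial time.
\end{lemma}

\begin{proof}
Let $S$ be the vertex set of a maximal family of vertex-disjoint bad triangles.
Then $U=V\setminus S$ is a core, and $|S|\le3\opt(G)$ by Lemma~\ref{lem:stars}.

Visit each $s\in S$ once, and let $d_s$ be the value of $d_U(s)$ at that moment.
If $d_s\ge2$, choose one neighbor of $s$ in each of these $d_s$ cliques and
remove the chosen vertices from~$U$. Together with $s$ they form a bad star. The
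stars obtained in this way are vertex-disjoint, because their centers are
distinct vertices of $S$ and a leaf is removed from $U$ as soon as it is used.
Thus $\sum_{d_s\ge2}(d_s-1)\le\opt(G)$ by Lemma~\ref{lem:stars}.

Cliques only shrink during this process. So, for the final $U$, each $s\in S$
contributes at most $\max\{1,d_s\}$ to $f(U)$. Each removed leaf contributes~$1$,
since its neighbors in $U$ lie in its former clique. As $2d-1\le3(d-1)$ for
$d\ge2$,
\[
  f(U)\le |S|+\sum_{d_s\ge2}(2d_s-1)
      \le |S|+3\sum_{d_s\ge2}(d_s-1)\le 6\opt(G).\qedhere
\]
\end{proof}

\subsection{Polynomial Kernel}

\begin{theorem}\label{thm:kernel}
\CEPVS{} has a kernel with $O(k^2)$ vertices.
\end{theorem}

\begin{proof}
Compute $U$ by Lemma~\ref{lem:greedy}. If $f(U)>6k$, output a fixed no-instance.
Otherwise, summing over the cliques $C$ of $U$, we have
\begin{equation}\label{eq:small}
  |V\setminus U|\le 6k
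  \qquad\text{and}\qquad
  \sum_C|N(C)|=\sum_{v\notin U}d_U(v)\le 6k.
\end{equation}
For each $C$, each $v\in N(C)$, and each of the two colors, mark $k+1$ vertices
of $C$ joined to $v$ in that color, or all of them if there are fewer. Delete the
unmarked vertices of $U$ from~$G$. At most $6k+12k(k+1)$ vertices remain.

Since labelings restrict, it suffices to extend a labeling of cost at most $k$
from the remaining graph to $G$ at no cost. A clique with $N(C)=\emptyset$ was
deleted entirely; restore it with one new label. Restore the other vertices one
at a time. Let $u\in C$ be the next one. For each $v\in N(C)$, there are $k+1$
marked vertices in $C$ joined to $v$ in the color of $uv$, and one of them is
plain. In particular $C$ has plain vertices. They all carry the same label $a$,
because $C$ is a clique. Put $L(u)=\{a\}$.

Edges from $u$ to plain vertices of $C$ are satisfied. Any other edge $uv$ has
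the color of $wv$ for some plain $w\in C$ that was already present. We have just
seen this for $v\in N(C)$, and for $v\notin N(C)$ every such $w$ will do. Since
$L(u)=L(w)$, the edge $uv$ is satisfied too.
\end{proof}

\subsection{Constant-Factor Approximation}

\begin{theorem}\label{thm:approx}
Every core $U$ yields, in polynomial time, a labeling of cost $f(U)$. Hence
\CEPVS{} has a polynomial-time $6$-approximation.
\end{theorem}

\begin{proof}
Label each vertex of $U$ by its clique. Give each $v\notin U$ a common label
$\ast$ and the labels of the $d_U(v)$ cliques in which it has neighbors. If
$d_U(v)=0$, give it a new label as its second one. The cost is $f(U)$.

Edges inside $U$ are satisfied. A red edge with an end outside $U$ is satisfied
because that end has at least two labels. The ends of a blue edge share a clique
label if exactly one of them is outside $U$, and share $\ast$ if both are. The
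second assertion now follows from Lemmas~\ref{lem:greedy} and~\ref{lem:labels}.
\end{proof}

This completes the proof of both theorems of Bentert et al.

\section{Sharper Bounds}\label{sec:sharper}

Each of the two bounds improves if we allow one standard tool.

\subsection{Linear Kernel}

We replace marking by a crown argument in the style of Chor, Fellows, and
Juedes~\cite{chor}.

\begin{lemma}\label{lem:crown}
Given a clique $C$ with $|C|>2|N(C)|$, one can find in polynomial time a vertex
$u\in C$ with $\opt(G-u)=\opt(G)$.
\end{lemma}

\begin{proof}
Form a bipartite graph between $C$ and $N(C)\times\{\text{blue},\text{red}\}$ by
joining $y$ to $(v,\gamma)$ whenever $yv$ has color~$\gamma$. A maximum matching
misses some $u\in C$. Let $I\ni u$ be the set of vertices of $C$ reachable from
$u$ by alternating paths, and let $H$ be the set of pairs joined to a vertex
of~$I$. There is no augmenting path, so every pair in $H$ is matched to a
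\emph{partner} in $I\setminus\{u\}$. Given a labeling $L$ of $G-u$, we construct
a labeling of $G$ that costs no more.

Suppose first that no vertex of $C\setminus\{u\}$ is plain. Take a new label $a$,
give every vertex of $C$ the set $\{a\}$, and add $a$ to every vertex of $N(C)$.
All edges are satisfied. We save at least $|C|-1$ and spend $|N(C)|\le|C|-1$.

Otherwise $L(w)=\{a\}$ for some $w\in C\setminus\{u\}$, so every vertex of
$C\setminus\{u\}$ has the label~$a$. Give every vertex of $I$ the set $\{a\}$.
For each $(v,\gamma)\in H$ whose partner was not plain, add one label to $v$,
namely $a$ if it is missing and a new label otherwise. The saving at the partner
pays for this.

Only edges $yv$ with $y\in I$ need checking. If $v\in C$, both ends have~$a$. If
$v\notin C\cup N(C)$, then $yv$ and $wv$ are both red, and $yv$ is satisfied
because $wv$ was. If $v\in N(C)$ and $yv$ has color $\gamma$, let $y'$ be the
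partner of $(v,\gamma)$. Either $y'$ was plain, so that $L(y')=\{a\}$ and $yv$ is
satisfied because $y'v$ was, or $v$ now has $a$ and another label, which
satisfies both colors.
\end{proof}

\begin{theorem}
\CEPVS{} has a kernel with $O(k)$ vertices.
\end{theorem}

\begin{proof}
As in Theorem~\ref{thm:kernel}, we either reject or obtain~\eqref{eq:small}.
Delete vertices by Lemma~\ref{lem:crown} until every clique $C$ of $U$ has
$|C|\le2|N(C)|$. No set $N(C)$ grows, so at most $6k+12k=18k$ vertices remain.
\end{proof}

\subsection{Factor Three}

For $x\in\mathbb{R}^V$ and $T\subseteq V$, write $x(T)=\sum_{v\in T}x_v$. The
\emph{star inequality} of a bad star $T$ is $x(T)\ge\weight(T)$. We use these
inequalities in the round-or-cut method of Carr et al.~\cite{carr}.

\begin{lemma}\label{lem:round}
Given a rational vector $x\ge0$, one can find in polynomial time either a
violated star inequality or a core $U$ with $f(U)\le3x(V)$.
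\end{lemma}

\begin{proof}
Check all bad triangles. If their inequalities hold, then $W=\{v: x_v<1/3\}$ is a
core. For each $v\notin W$ with $d_W(v)\ge2$, choose a neighbor of least
$x$-value in each of these $d_W(v)$ cliques, and check the resulting bad star.
Suppose that these inequalities hold as well.

Choose $\theta$ uniformly from $[0,1/3)$ and let
$U=\{v:x_v\le\theta\}\subseteq W$. We claim that each vertex $v$ contributes at
most $3x_v$ to $f(U)$ in expectation. A vertex $v\in W$ contributes $1$ with
probability $3x_v$, and $0$ otherwise. A vertex $v\notin W$ with $d_W(v)\le1$
contributes $1\le3x_v$. For any other $v$, let $z_1\le\dots\le z_d<1/3$ be the
values of its chosen neighbors. It contributes
$1+|\{i\ge2: z_i\le\theta\}|$, whose expectation is
\[
  1+\sum_{i=2}^d(1-3z_i)\le d+1-3\sum_{i=1}^d z_i
  \le d+1-3(d-1-x_v)\le 3x_v,
\]
by the star inequality and $d\ge2$. So the best of the at most $n+1$ possible
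sets $U$ has $f(U)\le3x(V)$.
\end{proof}

\begin{theorem}
\CEPVS{} has a polynomial-time $3$-approximation.
\end{theorem}

\begin{proof}
We use the ellipsoid method in the following form~\cite[Section~6.4]{gls}. Let
$P\subseteq\mathbb{R}^n$ be defined by rational linear inequalities, each of
encoding length at most $\varphi$. Given $n$, $\varphi$, and a separation oracle
for $P$, one can find a point of $P$ or conclude that $P=\emptyset$ in
oracle-polynomial time.

For $k=0,1,\dots,n$, run this algorithm on the polytope $P_k$ defined by $x\ge0$,
$x(V)\le k$, and all star inequalities. At each point that is queried or
returned, check the first two conditions and then apply Lemma~\ref{lem:round}.
This gives either a violated inequality, which is a valid oracle answer, or a
core with $f(U)\le3k$. In the latter case we stop and apply
Theorem~\ref{thm:approx} and Lemma~\ref{lem:labels}.

We pass from $k$ to $k+1$ only if $P_k$ is empty. By Lemma~\ref{lem:stars}, the
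vertex costs of an optimal labeling form a point of $P_{\opt(G)}$, and
$\opt(G)\le f(\emptyset)=n$. Hence we stop with $k\le\opt(G)$.
\end{proof}

\section{Conclusion}

The kernel and the approximation for \CEPVS{} both follow from a core with small
$f(U)$, and two greedy passes find such a core. It would be interesting to reach
ratio~$3$ without the ellipsoid method, and to know whether ratio~$2$ is
possible.

\end{document}
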